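# Local Minima of Smoothed Adversarially Robust Linear Classification: How Many, and How Bad

Claude

*Autonomous unpublished manuscript*

## Abstract

From $n$ samples in $d$ dimensions, one obtains a consistent robust linear classifier by minimizing the adversarial 0/1 loss smoothed at a bandwidth $h\to0$ (Dohmatob, 2024). This guarantee concerns the global minimizer, while solvers return local ones. We ask how many local minima sampling noise creates at bandwidth $h$, and how bad they are. For Euclidean attacks, the answer is governed by $\Lambda=(d-1)/(nh^3)$. Under a non-parametric regularity condition, the number $N$ of local minima satisfies $\log N\ge\frac{d-1}2\log\Lambda-O_P(d)$, whether $d$ is fixed or growing. For Gaussian classes this count is tight, and the critical bandwidth has order $(d/n)^{1/3}$, with no logarithmic factor. We also count the local minima at each level of regret. The worst one that beats chance has regret $(1+o_P(1))(d-1)\log\Lambda/(2\beta nh)$, for an explicit constant $\beta$.

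## 1. Introduction

The adversarial 0/1 loss of linear classifiers has no calibrated convex surrogate (Bao et al., 2020). Dohmatob (2024) therefore smooths it and lets the bandwidth shrink with the sample size. The global minimizer of the resulting objective has adversarial regret $O(\sqrt{(d/n)\log n})$. The solver used there is only guaranteed to reach a stationary point, although Remark 3.1 of that paper reports that it reached the global optimum in every experiment.

One can of course choose a distribution whose risk has bad local minima. We study a different effect, which comes from the estimator itself. As the bandwidth shrinks, the objective begins to resolve the sampling noise. More data can then make the landscape worse, even when the population risk has a single well. Our contributions quantify this effect.

– *Roughness.* Under a non-parametric condition, about $(d/(nh^3))^{(d-1)/2}$ local minima appear near the optimal classifier once $h\ll(d/n)^{1/3}$. This holds with high probability, and not only in expectation. See Theorem 4.1.

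– *Critical Bandwidth.* For Gaussian classes this count is tight. When $h\gg(d/n)^{1/3}$, the global minimizer is the only stationary point that beats chance. See Theorem 4.2.

– *Exact Regret of Local Minima.* Theorem 4.3 counts the local minima above each level of regret and locates the worst one, including the leading constant. At the bandwidth used in the experiments of Dohmatob (2024), its regret has exact order $\sqrt{(d/n)\log n}$, while the global minimizer achieves $(d/n)^{2/3}$. See Corollary 6.1.

## 2. Preliminaries and Problem Setting

### 2.1. Adversarial Risk and Regret

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ be a random labelled example, with $d\ge2$, and put $z=yx$. We observe iid copies $z_1,\dots,z_n$. Linear classifiers are indexed by the Euclidean unit sphere $S$, whose dimension is $k:=d-1$. Under Euclidean attacks of strength $\epsilon\ge0$, the adversarial risk and regret are
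$$E(w):=\mathbb P(w^\top z\le\epsilon),\qquad R(w):=E(w)-\min_S E .$$
We write $p_w$ for the density of the margin $w^\top z$ at the point $\epsilon$.

### 2.2. Notations

All limits are taken as $n\to\infty$. The dimension, the bandwidth, $\epsilon$ and the law of $z$ may depend on $n$. The positive constants $c,C$ do not, and may change from line to line. We write $a\ll b$ for $a=o(b)$, and w.h.p. for "with probability $1-o(1)$". The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|X\|_q:=(\mathbb E|X|^q)^{1/q}$. Gradients and Hessians are Riemannian. A *cap* is a set $B(w,r):=\{w'\in S:|w'-w|\le r\}$. For $s\le r\le2$, comparing volumes shows that such a cap contains $(cr/s)^k$ points at mutual distance at least $s$, and has an $s$-net of size at most $(Cr/s)^k$.

## 3. The Smoothed Objective

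### 3.1. The Estimator

Fix a $C^2$ function $Q$ that decreases from $1$ to $0$ and satisfies $|Q'(u)|+|Q''(u)|\le Ce^{-c|u|}$. The Gaussian and logistic survival functions are examples. The estimator of Dohmatob (2024) minimizes over $S$ the function
$$F(w):=\frac1n\sum_{i=1}^n\ell_w(z_i),\qquad \ell_w:=Q(u_w),\qquad u_w(z):=\frac{w^\top z-\epsilon}{h}.$$
We put $E^h:=\mathbb EF$ and
$$\nu:=nh,\qquad \Lambda:=\frac{k}{nh^3}.$$

### 3.2. Two Length Scales

The following heuristic explains the role of $\Lambda$. About $\nu$ samples contribute to $\nabla F(w)$, so its noise has size $\sqrt{k/\nu}$. This noise dominates the population gradient within distance $\sqrt{k/\nu}$ of the optimum, and it is refreshed each time $w$ moves by $h$. The ratio of the two lengths is $\sqrt\Lambda$, which leaves room for $\Lambda^{k/2}$ wells.

The difficulty is to show that these wells exist, since a local minimum requires $F$ to increase in all $k$ directions. We find them by maximizing a single scalar statistic, such as $\sum_iQ''(u_w(z_i))$, over many candidate points. At the winning point, the value of this statistic determines the local shape of $F$ to leading order.

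## 4. Landscape Analysis

### 4.1. Assumptions

Throughout the paper, we work in the regime
$$h\to0,\qquad nh/d\to\infty. \tag{1}$$
This allows fixed $d$, as well as $n/d\to\infty$ arbitrarily slowly. Let $K$ be a constant independent of $n$.

**Assumption 4.1** (Regular Planar Marginals). *We have $\epsilon\le K$. For every orthonormal pair $w,v$, the vector $(w^\top z,v^\top z)$ has a $C^1$ density $f_{w,v}$ such that $f_{w,v}(x)+|\nabla f_{w,v}(x)|\le Ke^{-|x|/K}$ on $\mathbb R^2$.*

This covers every fixed compactly supported $C^1$ density. In growing dimension, it covers $z=z'+N(0,I_d)$, where $z'$ is independent of the noise and has uniformly sub-exponential one-dimensional marginals.

For matching upper bounds, we use the model from the Gaussian experiment of Dohmatob (2024).

**Condition 4.1** (Gaussian Classes). *We have $Q=1-\Phi$ and $x\mid y\sim N(y\mu,\Sigma)$, where $K^{-1}I_d\preceq\Sigma\preceq KI_d$ and $\epsilon+K^{-1}\le|\mu|\le K$.*

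Condition 4.1 implies Assumption 4.1 with a larger $K$, and gives $p_w\asymp1$ on $S$.

### 4.2. Roughness in the Non-Parametric Setting

**Theorem 4.1.** *Let Assumption 4.1 hold, and let $w_\circ$ be a stationary point of $E$ with $p_{w_\circ}\ge1/K$. For any sequence $L\to\infty$, w.h.p. the function $F$ has at least*
$$\big\lfloor(\Lambda/L)^{k/2}\big\rfloor$$
*local minima within distance $\sqrt{k/\nu}$ of $w_\circ$.*

No curvature is assumed at $w_\circ$. In particular, the theorem also produces local minima near the classifier that *maximizes* the risk. We therefore restrict attention from now on to the classifiers that do at least as well as chance,
$$W:=\{w\in S:E(w)\le1/2\}.$$
Let $N(r)$ be the number of local minima of $F$ that lie in $W$ and have regret at least $r$. Put $N:=N(0)$, and let $R_{\max}$ be the largest regret of a local minimum in $W$.

### 4.3. The Critical Bandwidth

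The upper bounds use a slight strengthening of (1), namely
$$k\log(1/h)\ll nh,\qquad\text{or equivalently}\qquad h\gg\frac dn\log\frac nd. \tag{2}$$
Corollary 4.1 below shows that (2) marks a real transition.

**Theorem 4.2.** *Under Condition 4.1 and (2),*
$$\log N=\frac k2\log(1+\Lambda)+O_P(k).$$
*Moreover, there is a constant $C_0$ such that the following holds when $nh^3\ge C_0d$. With probability at least $1-e^{-cnh^3}-o(1)$, the global minimizer of $F$ is its only stationary point in $W$. The largest regret of a stationary point in $W$ is $O_P(h^4+d/(nh))$.*

For fixed $d$, this determines $N$ up to a factor that is bounded in probability.

### 4.4. The Regret of Local Minima

Under Condition 4.1, the risk has a unique minimizer $w_*$ (Lemma C.1). Define
$$\lambda_*:=\frac{w_*^\top\mu-\epsilon}{w_*^\top\Sigma w_*},\qquad \Sigma_*:=\Sigma-\frac{\Sigma w_*w_*^\top\Sigma}{w_*^\top\Sigma w_*},\qquad \beta:=2\sqrt\pi\Big(\lambda_*+\frac{\epsilon}{|\Sigma_*|}\Big).$$
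For $\Sigma=I_d$, this gives $\beta=2\sqrt\pi|\mu|$, whatever the attack strength. The following is our main result.

**Theorem 4.3.** *Let Condition 4.1 and (2) hold, suppose that $\Lambda\to\infty$, and put*
$$r_n:=\frac{k\log\Lambda}{2\beta nh}.$$
*For each fixed $a\in[0,1)$,*
$$N(ar_n)=\Lambda^{(1-a+o_P(1))k/2}.$$
*For each fixed $a>1$, w.h.p. $N(ar_n)=0$. Both statements remain true if all stationary points in $W$ are counted. In particular,*
$$R_{\max}=(1+o_P(1))\,r_n,$$
*whereas the global minimizer has regret $O_P((d/n)^{2/3})$.*

Note that $r_n\asymp(d/n)^{2/3}\Lambda^{1/3}\log\Lambda$. The worst local minimum thus falls behind the global one as soon as $h\ll(d/n)^{1/3}$.

**Corollary 4.1.** *Under Condition 4.1 and (1), we have $R_{\max}\to0$ in probability if and only if (2) holds.*

In the plane, local search actually incurs the regret $r_n$.

**Corollary 4.2.** *In the setting of Theorem 4.3, let $d=2$ and fix $\mu,\Sigma,\epsilon$. Start the gradient flow of $F$ at a fixed $w_0\ne w_*$ with $E(w_0)<1/2$. Then its limit has regret $(1+o_P(1))r_n$.*

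## 5. Related Work

### 5.1. Smoothed 0/1 Losses

For $\epsilon=0$, the estimator is a version of the smoothed maximum score estimator of Horowitz (1992). The rate $h^4+d/(nh)$ is the analogue of his bias-variance bound, and $(d/n)^{2/3}$ is the analogue of the cube-root rate of Kim & Pollard (1990). We include both for comparison and do not regard them as new. Chen et al. (2022) analyze Newton steps with shrinking bandwidths from a good initial estimate, allowing $d$ to grow. These works, like Dohmatob (2024), control one selected solution, whereas our results describe all the local minima in $W$.

### 5.2. Landscapes of Empirical Risks

Auer et al. (1995) construct particular datasets on which a single neuron has exponentially many local minima. For random data and a fixed smooth loss, Mei et al. (2018) show that the population landscape is preserved when $n\gtrsim d\log d$. Wang et al. (2026) show that such a transfer can fail for non-smooth losses.

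In the proportional regime $n\asymp d$, the Kac–Rice method gives formulas or bounds for the *expected* number of stationary points or minima (Maillard et al., 2020; Asgari et al., 2025; Montanari & Saeed, 2026; Maillard et al., 2026). Our upper bound borrows from this line of work the device of conditioning on the margins.

A first moment does not show that a typical sample has many minima. Matching lower bounds are known for Gaussian fields such as pure spherical spin glasses (Subag, 2017). To our knowledge, neither matching high-probability counts nor the exact regret of the worst local minimum were known for a smoothed 0/1 risk, even for $\epsilon=0$ and fixed $d$. Our results require $h\to0$ and $n/d\to\infty$, so they do not settle the proportional regime.

### 5.3. Modes of Kernel Density Estimators

The closest classical phenomenon is the appearance of spurious modes in an undersmoothed density estimate. Mammen (1995) shows that their expected number in one dimension has order $(nh^5)^{-1/2}$ in an intermediate range of bandwidths. This reflects the same competition of length scales as in Section 3.2. Konakov & Mammen (1997) treat fixed higher dimensions, and Geshkovski et al. (2024) count modes over the whole real line. These counts are in expectation and in fixed dimension.

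Two ideas in our lower bound have earlier sources. Strengthening a weak second-moment estimate by concentration is due to Frieze (1990). That a Gaussian process resembles its covariance function near a high peak is classical (Lindgren, 1970).

## 6. The Gaussian Experiment Revisited

Dohmatob (2024) takes $h=((d/n)\log n)^s$, with $s>1/2$ in Corollary 4.1 of that paper and $s=1/2$ in the experiments. Substituting these bandwidths into Theorem 4.3 and our Corollary 4.1 gives the following.

**Corollary 6.1.** *Let Condition 4.1 hold, with $d=n^{\omega+o(1)}$ for some $\omega\in[0,1)$, and let $h=((d/n)\log n)^s$. If $s=1/2$, then*
$$N=(n/d)^{(1/4+o_P(1))(d-1)},\qquad R_{\max}=(1+o_P(1))\,\frac{(1-\omega)(d-1)}{4\beta d}\sqrt{\frac{d\log n}n}.$$
*If $1/2<s<1$, then $R_{\max}=(d/n)^{1-s+o_P(1)}$. If $s=1$, then $R_{\max}$ does not tend to $0$ in probability.*

Thus $s=1/2$ is the largest exponent in this range for which all local minima in $W$ keep the rate $\sqrt{(d/n)\log n}$.

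This does not conflict with the benign behaviour reported in that paper. Its Gaussian experiment has $d=20$ and $100\le n\le10^4$, which gives $\Lambda<0.77$ throughout. Under the same bandwidth rule, $\Lambda$ diverges only at the rate $\sqrt n/(\log n)^{3/2}$.

## 7. Conclusion

For Gaussian classes, the smoothed robust objective has three phases within the regime (1). Above $h\asymp(d/n)^{1/3}$, it has one local minimum that beats chance. Between this scale and $(d/n)\log(n/d)$, it has many, all of them consistent, and Theorem 4.3 gives their regrets. Below that, consistency of all local minima fails.

**Algorithms.** For $d\ge3$, we have not determined which local minima gradient descent finds. Our counts do not imply computational hardness.

**Other Norms.** Our proofs use the smoothness of the Euclidean sphere. For $\ell_\infty$ attacks the constraint set has corners, and the answer may be different.

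---

# Supplementary Material

## A. Basic Estimates

Assumption 4.1 is in force. For functions $X,X'$ of $z$, put
$$Z(X):=\nu^{-1/2}\sum_{i=1}^n\big(X(z_i)-\mathbb EX\big),\qquad\langle X,X'\rangle:=h^{-1}\operatorname{Cov}(X,X').$$
Call $X$ *$\tau$-thin* if $\mathbb E|X|^m\le h\,m!\,\tau^m$ for all integers $m\ge2$. Bernstein's inequality then gives
$$\|Z(X)\|_q\le C\tau\big(\sqrt q+q/\sqrt\nu\big),\qquad q\ge1. \tag{3}$$
If $\tau=O(1)$ and $|s|\ll\sqrt\nu$, expanding the exponential gives
$$\log\mathbb Ee^{sZ(X)}=\tfrac12s^2\langle X,X\rangle+O(|s|^3/\sqrt\nu). \tag{4}$$
Let $\psi$ be bounded and integrable, and let $v\perp w$ be a unit vector. Substituting $w^\top z=\epsilon+hu$ in the planar density yields
$$\mathbb E\big|\psi(u_w)(1+|v^\top z|)\big|^m\le h\,m!\,C_\psi^m,\qquad m\ge1. \tag{5}$$

**Lemma A.1.** *If $|w-w'|\le\delta\le2$, then $\ell_{w'}-\ell_w$ is $C\sqrt{\delta/h}$-thin. Moreover, for $k\le q\le\nu$,*
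$$\Big\|\sup_{w'\in B(w,\delta)}|Z(\ell_{w'}-\ell_w)|\Big\|_q\le C\sqrt{q\delta/h}.$$

*Proof.* The derivative of $\ell_w$ in a unit tangent direction $v$ is $h^{-1}Q'(u_w)v^\top z$. Integrating along a geodesic and using (5) gives
$$\mathbb E|\ell_{w'}-\ell_w|^m\le h\,m!\,(C\delta/h)^m.$$
This proves thinness when $\delta\le h$. When $\delta>h$, use $|\ell_{w'}-\ell_w|\le1$ and the case $m=1$.

Now chain along $2^{-j}\delta$-nets of the cap. Level $j$ has at most $e^{Ck(j+1)}$ links. By (3) with exponent $q(j+1)$, the maximum over these links has $L^q$ norm at most $C(j+1)\sqrt{2^{-j}q\delta/h}$. Summing over $j$ finishes the proof. □

**Lemma A.2.** *The map $w\mapsto p_w$ is $C$-Lipschitz, and $|\nabla^2E^h|\le C$. For unit $v\perp w$,*
$$\partial_vE(w)=-\int y\,f_{w,v}(\epsilon,y)\,dy,\qquad|\partial_vE^h(w)-\partial_vE(w)|\le Ch.$$

*Proof.* Moving along the great circle spanned by $w$ and $v$ rotates a half-plane under the density $f_{w,v}$. This gives the formula for $\partial_vE$. We also have $p_w=\int f_{w,v}(\epsilon,y)\,dy$. By Assumption 4.1, both integrals are $C$-Lipschitz in the rotation angle and in the threshold $\epsilon$, uniformly over real thresholds. The claims about $E^h$ follow from
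$$E^h(w)=\int\mathbb P(w^\top z\le\epsilon+hs)\,|Q'(s)|\,ds.\qquad\square$$

## B. Finding Wells: Proof of Theorem 4.1

Fix $\rho\in(0,1/2]$. For a unit vector $v\perp w$, define
$$w_v:=w\cos(\rho h)+v\sin(\rho h),\qquad D_{w,v}:=\ell_{w_v}-\ell_w.$$
The points $w_v$ form the boundary of a small cap centred at $w$, and
$$u_{w_v}=u_w+\rho\,v^\top z+O\big(h(|w^\top z|+|v^\top z|)\big). \tag{6}$$

**Proposition B.1.** *Let $k\ll t\ll\nu$, put $\theta:=\sqrt{2t/\nu}$, and fix $\gamma>0$. Suppose that each $w$ in a cap $B$ of radius $r\le1$ has a function $X_w$ of $z$, called its score, such that uniformly in $w$:*

*(a) $|X_w|\le C\min\{1/\theta,\ e^{-c|u_w|}(1+|v_w^\top z|)\}$ for some unit vector $v_w\perp w$;*

*(b) $\langle X_w,X_w\rangle=1+o(1)$;*

*(c) $(h\theta)^{-1}\mathbb ED_{w,v}+\langle X_w,D_{w,v}\rangle\ge\gamma$ for all unit $v\perp w$.*

*Then for any $L\to\infty$, w.h.p. $B$ contains at least $\lfloor(r/(Lh))^ke^{-t}\rfloor$ local minima of $F$.*

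*Proof.* We may assume $r\ge Lhe^{t/k}$, since otherwise the bound is zero. Put $r':=\sqrt L\,he^{t/k}\le r/\sqrt L$. The cap $B$ contains at least $(cr/r')^k$ disjoint caps of radius $2r'$, which we call *cells*. Within distance $r'$ of the centre of each cell, choose $\lceil e^t\rceil$ *sites* at mutual distance at least $L^{1/4}h$.

It suffices to show that each cell contains a local minimum with probability $1-o(1)$, uniformly over cells. Markov's inequality then shows that w.h.p. at least half of the cells do, which gives the stated count.

Fix a cell. Put $T:=\sqrt{2t}$ and $Y_w:=Z(X_w)$, and let $Y^*$ be the maximum of $Y_w$ over its sites. The estimates below hold along any sequence of cells and sites, and hence uniformly.

**Step 1: $Y^*\ge(1-o_P(1))T$.** By (a) and (5), the scores are $O(1)$-thin and have means $O(h)$. For distinct sites $w,w'$, the pair $(w^\top z,w'^\top z)$ has density at most $C/|w-w'|$. Hence
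$$\mathbb Ee^{-c|u_w|-c|u_{w'}|}\le Ch^2/|w-w'|=o(h).$$
Cauchy–Schwarz, (a) and (5) now give $\mathbb E|X_wX_{w'}|\le\sqrt{o(h)\cdot Ch}$. Thus $\langle X_w,X_{w'}\rangle=o(1)$.

Fix $\eta\in(0,1)$ and put $s:=(1-\eta)T$. By (4), $T^{-2}\log\mathbb Ee^{\lambda TY_w}\to\lambda^2/2$ for each real $\lambda$. The Gärtner–Ellis theorem and Chernoff's bound give, respectively,
$$\mathbb P(Y_w\ge s)=e^{-s^2/2+o(t)},\qquad\mathbb P(Y_w+Y_{w'}\ge2s)\le e^{-s^2+o(t)}.$$
The number $M$ of sites with $Y_w\ge s$ therefore satisfies $\mathbb EM\to\infty$ and $\mathbb EM^2\le e^{o(t)}(\mathbb EM)^2$. It follows that
$$\mathbb P(Y^*\ge s)\ge e^{-o(t)}. \tag{7}$$

We strengthen (7) with Talagrand's inequality, in the two-sided form of Klein & Rio (2005). For the maximum $Y^*$ of a centred empirical process whose summands are bounded by $b$ and whose sums have variance at most $\sigma^2$, it states that
$$\mathbb P(|Y^*-\mathbb EY^*|\ge x)\le2\exp\Big(-\frac{cx^2}{\sigma^2+b\,\mathbb EY^*+bx}\Big).$$
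Here $\sigma^2\le2$ and $b\le C/(\theta\sqrt\nu)=C/T$. Also, (4) gives $\mathbb EY^*\le T^{-1}\log\sum_w\mathbb Ee^{TY_w}\le CT$. A deviation of size $\eta T$ therefore has probability at most $2e^{-c\eta^2t}$. Together with (7), this forces $\mathbb EY^*\ge(1-2\eta)T$ for large $n$. Hence $Y^*\ge(1-3\eta)T$ w.h.p.

**Step 2: a site with a nearly maximal score lies in a well.** Put
$$\Delta_{w,v}:=Z(D_{w,v})/T-\langle X_w,D_{w,v}\rangle.$$
Since $\sqrt\nu/n=h\theta/T$, condition (c) gives
$$F(w_v)-F(w)\ge h\theta\,(\gamma+\Delta_{w,v}). \tag{8}$$
By Lemma A.1, $\langle D_{w,v},D_{w,v}\rangle\le C_1$ for a constant $C_1$. Set $\lambda:=\gamma/(3C_1)$ and $\eta:=\gamma^2/(36C_1)$. Apply (4) to $X_w-\lambda D_{w,v}$ with $s=T$. The covariance terms cancel in Chernoff's bound, leaving
$$\mathbb P\big(Y_w\ge(1-\eta)T,\ \Delta_{w,v}\le-\gamma/3\big)\le e^{-t(1-2\eta+2\lambda\gamma/3-\lambda^2C_1-o(1))}=e^{-t(1+2\eta-o(1))}.$$

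At each site, take a $\zeta$-net of the unit vectors $v\perp w$, where $\zeta$ is a small constant. Because $k\ll t$, there are $e^{t+o(t)}$ pairs consisting of a site and a net point. So w.h.p. the displayed event occurs for none of these pairs.

For each pair $(w,\bar v)$, apply Lemma A.1 with $\delta=\zeta h$ and $q=2t$. The thinness bound controls the covariance term, and Markov's inequality controls the empirical term. Outside an event of probability $e^{-2t}$, we obtain
$$\sup_{|v-\bar v|\le\zeta}|\Delta_{w,v}-\Delta_{w,\bar v}|\le C\sqrt\zeta\le\gamma/3.$$
This too holds for all pairs w.h.p.

By Step 1, w.h.p. some site has $Y_w\ge(1-\eta)T$. At that site, (8) gives $F(w_v)>F(w)$ for every $v$. The minimum of $F$ over the small cap around $w$ is therefore attained in its interior. It is a local minimum, and it lies in the cell. □

**Proof of Theorem 4.1.** Decreasing $L$ strengthens the claim, so we may assume $\log L\ll\nu/k$. We may also assume $\Lambda\ge L$. Take
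$$r=\sqrt{k/\nu},\qquad B=B(w_\circ,r),\qquad t=\tfrac k4\log L,\qquad\rho=\tfrac12.$$
Then $h\le r\ll\theta$. By Lemma A.2, for $w\in B$ we have $p_w\ge1/(2K)$ and $|\mathbb ED_{w,v}|\le Ch(r+h)=o(h\theta)$.

Choose $X_w:=\alpha_wQ''(u_w)$, where $\alpha_w:=(p_w\int Q''^2)^{-1/2}\asymp1$. Conditions (a) and (b) hold. By (6) and the substitution $w^\top z=\epsilon+hu$,
$$\langle X_w,D_{w,v}\rangle=\alpha_w\int\Gamma(\rho y)f_{w,v}(\epsilon,y)\,dy+O(h),$$
where integration by parts gives
$$\Gamma(s):=\int Q''(u)\big(Q(u+s)-Q(u)\big)du=\frac12\int\big(Q'(u+s)-Q'(u)\big)^2du.$$
The function $\Gamma$ is continuous, is positive for $s\ne0$, and tends to $\int Q'^2$ as $|s|\to\infty$. The function $f_{w,v}(\epsilon,\cdot)$ is bounded by $K$ and has mass at least $1/(2K)$. It therefore has mass at least $1/(4K)$ on $\{|y|\ge1/(8K^2)\}$. This proves (c).

Proposition B.1, applied with $L^{1/4}$ in place of $L$, yields $\lfloor(\Lambda/L)^{k/2}\rfloor$ local minima. □

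## C. The Cost of a Well in the Gaussian Model

Condition 4.1 holds from now on, so $z\sim N(\mu,\Sigma)$. Define
$$\sigma_w^2:=w^\top\Sigma w,\qquad s_w:=\frac{w^\top\mu-\epsilon}{\sigma_w},\qquad b_w:=\mu-\frac{s_w}{\sigma_w}\Sigma w-\epsilon w,\qquad c_w:=\frac{\Sigma w}{\sigma_w^2}-w.$$
Both $b_w$ and $c_w$ are orthogonal to $w$. By Gaussian regression, the projection of $z$ onto $w^\perp$ is
$$\xi=b_w+hu_wc_w+g,\qquad g\sim N(0,\Sigma_w),\qquad\Sigma_w:=\Sigma-\Sigma ww^\top\Sigma/\sigma_w^2, \tag{9}$$
where $g$ is independent of $u_w$. The inverse of $\Sigma_w$ on $w^\perp$ is the compression of $\Sigma^{-1}$ to that subspace, so its eigenvalues lie in $[1/K,K]$.

We have $E(w)=\Phi(-s_w)$ and $\nabla E(w)=-p_wb_w$. The function $E^h$ is obtained from $E$ by replacing $\sigma_w^2$ with $\sigma_w^2+h^2$. Hence $E^h-E$ and its first two derivatives are $O(h^2)$.

Define the *cost*
$$I(w):=\sqrt\pi\,p_w\,b_w^\top\Sigma^{-1}b_w.$$

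**Lemma C.1.** *The minimizer $w_*$ is unique. We have $R(w)\asymp|w-w_*|^2$ on $S$ and $I(w)\asymp|w-w_*|^2$ on $W$. As $|w-w_*|\to0$,*
$$I(w)\ge(\beta-o(1))R(w),$$
*with asymptotic equality along the great circle through $w_*$ in the direction of a top eigenvector of $\Sigma_*$.*

*Proof.* Let $w_*$ be any minimizer, and write $s_*,\sigma_*,p_*$ for the values there. Comparison with $\mu/|\mu|$ gives $s_*\ge c$. Stationarity gives $\mu=\lambda_*\Sigma w_*+\epsilon w_*$.

Put $\chi:=w^\top\Sigma w_*/(\sigma_w\sigma_*)$. Since $\Sigma$ is well conditioned, $1-\chi\asymp|w-w_*|^2$. The formula for $\mu$ gives $s_w\le s_*\chi$, so $R(w)\ge c|w-w_*|^2$. On $W$ we have $0\le s_w\le s_*\chi$, and therefore
$$b_w^\top(w_*-w)=\sigma_*(s_*-s_w\chi)+\epsilon(1-w^\top w_*)\ge\sigma_*s_*(1-\chi).$$
Thus $|b_w|\ge c|w-w_*|$ on $W$.

The derivative of $w\mapsto b_w$ at $w_*$ is $-G$, where $G:=\epsilon\,\mathrm{Id}+\lambda_*\Sigma_*$ acts on $w_*^\perp$. In normal coordinates $v$ at $w_*$, Taylor's formula gives
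$$R=\tfrac12p_*\,v^\top Gv+O(|v|^3),\qquad I=\sqrt\pi\,p_*\,v^\top G\Sigma_*^{-1}Gv+O(|v|^3), \tag{10}$$
with constants independent of $d$. This gives the upper bounds on $R$ and $I$. Since $G$ and $\Sigma_*$ commute, the smallest ratio of the second quadratic form to the first is $2\sqrt\pi(\lambda_*+\epsilon/|\Sigma_*|)=\beta$. It is attained at a top eigenvector of $\Sigma_*$. □

Away from $w_*$, the score must both create curvature and offset the population gradient.

**Lemma C.2.** *Suppose that $\Lambda\ge1$ and $k\ll t\ll\nu$. Let $B$ be a cap of radius $r\le1$ on which $\nu I\le(1-\eta)t$, for a fixed $\eta>0$. Then the conclusion of Proposition B.1 holds.*

*Proof.* For $w\in B$, define
$$e:=\frac{2\sqrt\pi}{\theta}b_w,\qquad\alpha:=\Big(\frac{4\sqrt\pi}{p_w}\Big(1-\frac{\nu I(w)}t\Big)\Big)^{1/2},\qquad\Xi:=e^\top\Sigma^{-1}(z-\mu).$$
Then $|e|\le C$ and $\alpha\asymp1$. The centred Gaussian variable $\Xi$ is independent of $u_w$, and $\operatorname{Cov}(\Xi,v^\top g)=e^\top v$ for $v\perp w$.

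Take $X_w:=\varphi(u_w)(\alpha u_w-\Xi)$, with $\Xi$ clipped to $[-1/\theta,1/\theta]$. Condition (a) holds. Clipping changes $X_w$ by $o(\sqrt h)$ in $L^2$, so we can ignore it when checking (b) and (c).

Since $\int\varphi^2=1/(2\sqrt\pi)$ and $\int u^2\varphi^2=1/(4\sqrt\pi)$,
$$\langle X_w,X_w\rangle=\frac{p_w\alpha^2}{4\sqrt\pi}+\frac{p_w\,e^\top\Sigma^{-1}e}{2\sqrt\pi}+o(1)=1+o(1).$$
This is (b).

For (c), note that $|b_w|=O(\theta)=o(1)$. By (6) and (9), replacing $D_{w,v}$ with $\Phi(u_w)-\Phi(u_w+\rho v^\top g)$ changes $\langle X_w,D_{w,v}\rangle$ by $o(1)$. Let $\varphi_2$ be the density of $N(0,2)$. Then
$$\int u\varphi(u)\Phi(u+y)\,du=\frac d{dy}\int\varphi(u)\Phi(u+y)\,du=\varphi_2(y).$$
Moreover, $\mathbb E\varphi_2(\rho v^\top g)=\kappa/(2\sqrt\pi)$, where $\kappa:=(1+\rho^2v^\top\Sigma_wv/2)^{-1/2}$. Gaussian integration by parts therefore gives
$$\langle X_w,D_{w,v}\rangle=\frac{p_w}{2\sqrt\pi}\big(\alpha(1-\kappa)+\kappa\rho\,e^\top v\big)+o(1).$$
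Since $h^2/\theta^2=k/(2t\Lambda)\to0$, Lemma A.2 gives
$$\frac{\mathbb ED_{w,v}}{h\theta}=-\frac{p_w}{2\sqrt\pi}\rho\,e^\top v+o(1).$$
The sum of the last two expressions is
$$\frac{p_w}{2\sqrt\pi}(1-\kappa)(\alpha-\rho\,e^\top v)+o(1).$$
Choosing the constant $\rho$ so that $\rho|e|\le\alpha/2$ on $B$ proves (c). □

## D. Counting Stationary Points

Assume (2). For a given $w$, write $u_i:=u_w(z_i)$ and $\varphi_i:=\varphi(u_i)$, and put
$$A:=\sum_i\varphi_i,\qquad A':=\sum_i\varphi_iu_i,\qquad V:=\sum_i\varphi_i^2.$$
Their means are $\nu(p_w+O(h))$, $O(\nu h)$ and $\nu(p_w/(2\sqrt\pi)+O(h))$.

Each summand is a function of bounded variation composed with an affine function of $z$. As $w$ varies, the summands therefore form bounded classes with uniform $L^2$ covering numbers at most $(C/\delta)^{Cd}$. Their second moments are at most $Ch$. For such a class, Giné & Guillou (2001, Proposition 2.1) bound the expected supremum of the centred sum by
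$$C\sqrt{\nu d\log(1/h)}+Cd\log(1/h).$$
By (2), there is thus a sequence $\eta_n\to0$ such that w.h.p. the event
$$\mathcal G_w:=\Big\{\ \Big|\frac A\nu-p_w\Big|<\eta_n,\quad\Big|\frac V\nu-\frac{p_w}{2\sqrt\pi}\Big|<\eta_n,\quad h^2A'^2<C\nu^2h^4+\nu k\ \Big\}$$
holds for all $w\in S$ simultaneously. Call a stationary point $w$ *typical* if $\mathcal G_w$ holds. W.h.p., all stationary points are typical.

**Proposition D.1.** *Almost surely, all stationary points of $F$ are non-degenerate. Fix $\eta\in(0,1)$. For large $n$ and all $s\ge0$, the expected number of typical stationary points in $W\cap\{I\ge s\}$ is at most*
$$\exp\Big(\frac k2\log(1+\Lambda)+C_\eta(k+\nu h^4)-(1-\eta)\nu s\Big). \tag{11}$$
*If $nh^3\ge C_0d$, the expected number of typical stationary points in $W$ that are not local minima is at most $e^{-cnh^3}$.*

*Proof.* Let $\xi_i$ be the projection of $z_i$ onto $w^\perp$. Differentiation gives
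$$U:=\sum_i\varphi_i\xi_i=-\nu\nabla F(w),\qquad H:=\nabla^2F(w)=\frac1{\nu h}\sum_i\varphi_iu_i\xi_i\xi_i^\top+\frac{\epsilon A+hA'}\nu\,\mathrm{Id}.$$
Moving $z_1$ inside $w^\perp$ moves $U$ in any tangent direction. The parametric form of Sard's theorem gives non-degeneracy.

**Conditioning on the margins.** By (9), given $u=(u_1,\dots,u_n)$, the vector $U$ has law $N(Ab_w+hA'c_w,V\Sigma_w)$. Let $\pi_w$ be the conditional density of $\nabla F(w)$ at zero. On $\mathcal G_w$ we have $A^2/(2V)=(1+o(1))\sqrt\pi\,\nu p_w$. Young's inequality then gives
$$\pi_w\le(C\nu)^{k/2}\exp\big(-(1-\eta/2)\nu I(w)+C_\eta(k+\nu h^4)\big). \tag{12}$$
Given $u$, the vectors $\xi_i-\varphi_iU/V$ are jointly independent of $U$. The law of $H$ given $u$ and $U=0$ is therefore the law, given $u$, of
$$H^0:=H-\frac1{\nu h}\Big(\frac{JU^\top+UJ^\top}V-\frac{A''UU^\top}{V^2}\Big),\qquad J:=\sum_i\varphi_i^2u_i\xi_i,\quad A'':=\sum_i\varphi_i^3u_i.$$

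The Kac–Rice inequality bounds the expected number of typical stationary points in a Borel set $O$ by
$$\int_O\mathbb E\big[1_{\mathcal G_w}\,\pi_w\,|\det H^0|\big]\,dw. \tag{13}$$
To see this, first let $O$ be open, and let $\mathrm{vol}_\delta$ be the volume of a ball of radius $\delta$ in $\mathbb R^k$. Each typical non-degenerate stationary point in $O$ contributes $1$ to
$$\liminf_{\delta\to0}\ \mathrm{vol}_\delta^{-1}\int_O1_{\mathcal G_w}1_{\{|\nabla F|\le\delta\}}|\det H|\,dw.$$
Fatou's lemma, Fubini's theorem and dominated convergence give (13). Domination holds because, on $\mathcal G_w$, the conditional density is bounded and $H$ is a polynomial in $U$ whose coefficients have all moments. Outer regularity extends the bound to Borel sets. To count only the points that are not local minima, the same argument inserts the factor $1_{\{\lambda_{\min}(H^0)\le0\}}$ in (13).

**Bounding the conditional Hessian.** Let $k\le q\le\nu/3$ and put $x:=\sqrt{q/(\nu h^2)}$. Because the data are Gaussian, $\psi(u_w)(v^\top\xi)^j$ is $O(1)$-thin for $j\le2$, unit $v$ and bounded integrable $\psi$. The means of $J$ and $A''$ are $O(\nu h)$, by (9) and the oddness of $u\varphi^2$ and $u\varphi^3$. Applying (3) over a $1/4$-net of unit vectors, of size at most $9^k$, gives
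$$\|H-\nabla^2E^h\|_{3q}\le Cx,\qquad\|U\|_{3q}\le C\nu(|b_w|+h+hx),\qquad\|J\|_{3q}+\|A''\|_{3q}\le C\nu h(1+x).$$
We have $hx\le1$, and $V\ge c\nu$ on $\mathcal G_w$. Hölder's inequality therefore yields
$$\big\|1_{\mathcal G_w}\big(H^0-\nabla^2E(w)\big)\big\|_q\le C(|b_w|+h+x). \tag{14}$$

**Proof of (11).** Take $q=k$ in (14), so that $x=\sqrt\Lambda$. This gives $\mathbb E[1_{\mathcal G_w}|\det H^0|]\le C^k(1+\Lambda)^{k/2}$. The exponential map of the sphere does not increase volume, so Lemma C.1 gives
$$\nu^{k/2}\int_We^{-\eta\nu I(w)/2}\,dw\le\nu^{k/2}\int_{\mathbb R^k}e^{-c\eta\nu|v|^2}dv\le C_\eta^k.$$
Substituting these two bounds and (12) into (13) proves (11).

**Points that are not minima.** Let $\delta_0$ be a small constant. By (10), $\nabla^2E\succeq c\,\mathrm{Id}$ on $B(w_*,\delta_0)$. Take $q=c_1nh^3$ with $c_1$ small, and take $C_0$ large enough that $q\ge2k$. On this cap, (14) and Markov's inequality give
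$$\mathbb P\big(\mathcal G_w,\ \lambda_{\min}(H^0)\le0\big)\le e^{-q},\qquad\mathbb E\big[1_{\mathcal G_w}|\det H^0|^2\big]\le C^k.$$
By Cauchy–Schwarz, the cap contributes at most $\exp(Ck+C\nu h^4-q/2)$ to the expected count. By (11), the rest of $W$ contributes at most $\exp(Ck+C\nu h^4-c\nu)$. Since $\nu h^4\ll nh^3\ll\nu$, the total is at most $e^{-cnh^3}$ when $C_0$ is large. □

## E. Proofs of Theorems 4.2 and 4.3 and Their Corollaries

Lemma A.1 with $q=k$ gives
$$\mathbb E\sup_{w\in B(w_*,\delta)}\big|(F-E^h)(w)-(F-E^h)(w_*)\big|\le C\sqrt{k\delta/n}. \tag{15}$$
Taking $\delta=2$ and applying Chebyshev's inequality at $w_*$ shows that $\sup_S|F-E|\to0$ in probability. Since $E(w_*)\le1/2-c$, the global minimizer lies in $W$ w.h.p.

**Proof of Theorem 4.2.** Suppose first that $nh^3\ge C_0d$. Take $s$ to be a large multiple of $h^4+k/\nu$ in (11). Together with Lemma C.1, this proves the regret bound. In particular, all stationary points in $W$ are within $o_P(1)$ of $w_*$.

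Put $m:=(E(w_*)+1/2)/2$. By uniform convergence, w.h.p. the set $\{F<m\}$ is contained in $W$, and one of its connected components contains all stationary points in $W$. By Proposition D.1, these points are all non-degenerate minima with probability at least $1-e^{-cnh^3}-o(1)$. Their basins of attraction under gradient flow then partition the component into disjoint non-empty open sets. There is therefore exactly one such point.

We turn to the count. By passing to subsequences, we may assume that $\Lambda\to0$ or that $\Lambda$ is bounded away from zero. In the first case, $N=1$ w.h.p. In the second case $\nu h^4=kh^2/\Lambda=o(k)$, so (11) with $s=0$ gives the upper bound.

For the lower bound, combine $N\ge1$ with Theorem 4.1 at $w_*$. For every $L\to\infty$, w.h.p.
$$\log N\ge\frac k2\log(1+\Lambda)-k\log L.$$
Since $L$ may diverge arbitrarily slowly, the error is $O_P(k)$. □

**Proof of Theorem 4.3.** Put $t_*:=\frac k2\log\Lambda=\beta\nu r_n$. Since $\Lambda\le h^{-2}$, we have $k\ll t_*\ll\nu$ and $r_n\to0$.

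*Upper bound.* By Lemma C.1, every $w\in W$ with $R(w)\ge ar_n$ has $\nu I(w)\ge(a-o(1))t_*$. By (11), with $\eta$ arbitrarily small, the expected number of such typical stationary points is at most $e^{(1-a+o(1))t_*}$. Markov's inequality gives the upper bound for $a<1$, and shows that w.h.p. there are none for $a>1$.

*Lower bound.* Fix $a<a'<a''<1$. On the great circle of Lemma C.1, on either side of $w_*$, choose $w_1$ with $R(w_1)=a'r_n$. Put $r:=\sqrt{k/\nu}\ll\sqrt{r_n}$. By (10), uniformly on $B(w_1,r)$,
$$R=(a'+o(1))r_n,\qquad\nu I=(a'+o(1))t_*.$$
Apply Lemma C.2 with $t=a''t_*$ and $L=\log\Lambda$. Since $(r/h)^k=e^{t_*}$, w.h.p. this cap contains at least $e^{(1-a''-o(1))t_*}$ local minima. Now let $a''$ decrease to $a$.

*Global minimizer.* We have $E^h(w)-E^h(w_*)\ge c|w-w_*|^2-Ch^2$ and $h\le(k/n)^{1/3}$. Put $\delta_j:=2^j(k/n)^{1/3}$, with $j$ larger than a constant. By (15) and Markov's inequality, the probability that $F(w)\le F(w_*)$ for some $w$ with $\delta_{j-1}<|w-w_*|\le\delta_j$ is at most
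$$C\sqrt{k\delta_j/n}\,\big/\,\delta_j^2=C2^{-3j/2}.$$
Summing over $j$ and using Lemma C.1 gives regret $O_P((d/n)^{2/3})$. □

**Proof of Corollary 4.1.** Under (2), the bound (11) tends to zero for every fixed $s>0$. Hence $R_{\max}\to0$ in probability.

Conversely, suppose that $k\log(1/h)\ge c\nu$ along a subsequence. Then $\Lambda\to\infty$ along it. If $R_{\max}\to0$ in probability, we can choose $\delta\to0$ so slowly that
$$R_{\max}=o_P(\delta^2),\qquad\delta\ge\sqrt h,\qquad\nu\delta^2\gg k.$$
Apply Lemma C.2 to a cap of radius $\delta$ centred at distance $2\delta$ from $w_*$, with $t=C\nu\delta^2$ and $L=h^{-1/4}$. Since $t=o(k\log(1/h))$, we have $(\delta/(Lh))^ke^{-t}\ge1$. So w.h.p. the cap contains a local minimum. It lies in $W$ and has regret at least $c\delta^2$, which is a contradiction. □

**Proof of Corollary 4.2.** Here $W$ is an arc, and Lemma C.1 shows that $R$ is monotone on each side of $w_*$. Fix $\eta>0$. By Theorem 4.3, w.h.p. $F$ has no stationary point in $W\cap\{R\ge(1+\eta)r_n\}$. By uniform convergence, $F$ decreases toward $w_*$ on both components of this set.

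The flow therefore moves toward $w_*$ and converges to the first stationary point in its path. The lower bound in the proof of Theorem 4.3 places a stationary point of regret at least $(1-\eta)r_n$ on each side of $w_*$. The limit thus has regret between $(1-\eta)r_n$ and $(1+\eta)r_n$ w.h.p. □
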